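# Energy Concentration and Worst-Case Regions of Attraction in Networks of (*Q,S,R*)-Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of attraction of a network of locally dissipative systems is usually estimated by a sublevel set of the total storage. This leaves each of $N$ nodes a share $1/N$ of its admissible energy. We determine how far the estimate can be improved in discrete time, when the subsystems are known only through their admissible energies and quadratic supply rates with $R\succ0$. Under the standard network inequality, $N$ semidefinite programs characterize exactly the positive initial energies that guarantee convergence. On fixed undirected graphs of bounded degree, the decentralized conditions of Martinelli, Aboudonia, and Lygeros, with a uniform margin, give a share independent of $N$. For supply rates of passivity type, we compute this share within a factor of two on every graph. For a common supply rate that satisfies the network inequality on all graphs with a given degree bound, we prove a trichotomy: the worst-case share is bounded below, has exact order $\log\log N/\log N$, or decays polynomially. If $S-I$ is skew-symmetric with norm $\tan\varphi$, the best decay exponent valid for all $Q,R$ obeying a small-gain bound is $1-\cos\varphi$.

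## I. Introduction

Dissipativity [2] reduces the stability analysis of a network to an energy balance for each subsystem and one matrix inequality for the interconnection [3], [4]. Martinelli, Aboudonia, and Lygeros [1] develop this approach for nonlinear *discrete-time* (DT) systems without feedthrough. Under Laplacian coupling, they give four decentralized conditions that each node can check from its own degree.

Nonlinear subsystems are often dissipative only up to some energy level $\gamma$. The region of attraction is then estimated in [1, Rem. 4] by a sublevel set of the total storage, so that $N$ nodes disturbed at once are allowed an energy $\gamma/N$ each. The stability test scales to large networks, but the certified disturbance vanishes. The estimate guards against all the energy of the network reaching a single node. Whether the supply rates actually permit this is the question studied here.

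Larger inner estimates can be obtained from weighted sums of storage functions [4]–[6], or from models of the subsystems [7], [8]. Bounds independent of $N$ are known under small-gain assumptions on the states [9]. These are sufficient conditions, and do not say what the best estimate is. The converse results closest to ours concern stability itself. They include the losslessness of the S-procedure [11] and the recent framework of Peng and Liu [12], which compares a certified stability margin with the worst system sharing the same reported data. We take this worst-case view of the region of attraction, for which we know of no earlier exact characterization.

Our contributions are the following, all for $R\succ0$:

1. We characterize the positive initial energies from which local $(Q,S,R)$-dissipativity guarantees convergence. Every other positive initial energy is defeated by scalar subsystems.
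2. We show that the conditions of [1], with a uniform margin and bounded degrees, guarantee an energy per node independent of $N$. For supply rates of passivity type, our bound is tight within a factor of two on every graph.
3. For a common supply rate that certifies stability on all graphs with a given degree bound, we prove that exactly three scaling regimes occur.
4. We find the sharp exponent for a nonsymmetric extension of one condition of [1].

Several tools are borrowed. Time sharing between signals is the mechanism behind [11], and componentwise energy inequalities are in the spirit of vector dissipativity [10]. Power weights and the reduction to two nodes come from the $L^p$ theory of Markov semigroups [13], [14]. Our layered graphs are discrete relatives of the examples showing that theory to be sharp [15].

Section II gives the exact characterization. Section III treats the decentralized conditions, and Section IV the dependence on network size. Section V contains examples. The Appendices collect auxiliary facts and the proofs for Section IV.

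*Notation:* Positive definite (PD) and positive semidefinite (PSD) matrices are symmetric or Hermitian. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|y|_W^2=y^\top Wy$. Real quadratic forms are extended to complex vectors as Hermitian forms, and to matrices by summing over columns. In particular, $|Y|$ is the Frobenius norm. Vector inequalities are componentwise, $e_k$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector.

## II. The Region Guaranteed by Dissipativity

### A. Safe Energies

Consider $N$ subsystems and a linear interconnection,

$$x_i^+=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad u=Hy, \tag{1}$$

with $u_i,y_i\in\mathbb R^m$. We are given $H$, levels $\gamma_i>0$, and supply rates

$$s_i(y,u)=y^\top Q_iy+2y^\top S_iu+u^\top R_iu .$$

Since $R_i\succeq0$ is necessary without feedthrough [1, Lemma 1], we assume $R_i\succ0$ throughout. Define symmetric matrices $M_i$ by $y^\top M_iy=s_i(y_i,(Hy)_i)$. We also assume the network inequality of [1, Thm. 1], which reads

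$$M_1+\dots+M_N\prec0 . \tag{2}$$

**Definition 1.** Subsystem $i$, of any state dimension, is *admissible* with storage function $V_i$ if:

- $f_i$ is locally Lipschitz, $h_i$ is continuous, $f_i(0,0)=0$, and $h_i(0)=0$;
- it is zero-state detectable, *i.e.*, every solution with $u_i\equiv0$ and $y_i\equiv0$ tends to zero;
- $V_i$ is PD and $C^1$ on the state space, $\mathcal X_i=\{V_i\le\gamma_i\}$ is compact, and

$$V_i(f_i(x,u))-V_i(x)\le s_i(h_i(x),u)\qquad\forall x\in\mathcal X_i,\ u\in\mathbb R^m. \tag{3}$$

**Definition 2.** A vector $v\in\mathbb R^N_{>0}$ is *safe* if, for all admissible subsystems, every solution of (1) with $V_i(x_i(0))\le v_i$ for all $i$ tends to the origin.

No estimate that uses only $H$, the $s_i$, the $\gamma_i$, and upper bounds on the initial storages can include an unsafe vector. The estimate of [1, Rem. 4] says that $v$ is safe if $\mathbf 1^\top v\le\min_i\gamma_i$.

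### B. Necessary and Sufficient Conditions

For $v>0$ and a node $k$, consider the semidefinite program

$$E_k(v)=\max_{G\succeq0}\ \{\,v_k+\operatorname{tr}M_kG\ :\ v_i+\operatorname{tr}M_iG\ge0\ \ \forall i\,\} \tag{4}$$

and its dual

$$E_k(v)=\min_{\sigma\ge0}\ \Big\{\,\sigma^\top v\ :\ \sigma_k=1,\ \ \sum_i\sigma_iM_i\preceq0\,\Big\}. \tag{5}$$

To see that the values agree, note that the Lagrange dual of (4) is (5) with $\sigma_k\ge1$. It is strictly feasible at $\sigma=2\cdot\mathbf 1$ by (2), and (4) is strictly feasible at small multiples of $I$. Hence both optima are attained and equal [17]. Rescaling $\sigma$ gives $\sigma_k=1$.

**Theorem 1.** *Assume $R_i\succ0$ and (2). A vector $v>0$ is safe if and only if $E_k(v)\le\gamma_k$ for all $k$. If it is not safe, convergence already fails for admissible scalar subsystems with $V_i(x)=x^2$.*

*Proof.* *Sufficiency.* Suppose $x_i(t)\in\mathcal X_i$ for all $i$ and all $t<T$, where $T\ge0$. Let $G=\sum_{t<T}y(t)y(t)^\top$. Summing (3) gives

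$$0\le V_i(x_i(T))\le v_i+\operatorname{tr}M_iG\qquad\forall i.$$

Thus $G$ is feasible in (4), and $V_k(x_k(T))\le E_k(v)\le\gamma_k$ for every $k$. By induction, the solution stays in the compact set $\prod_i\mathcal X_i$.

By (2), the total storage is nonincreasing, and it decreases strictly when $y\neq0$. On the forward invariant limit set of the solution it is therefore constant, with $y=0$ and $u=0$. Zero-state detectability forces the constant to be zero. Hence the limit set is the origin.

*Necessity.* Let $E_k(v)>\gamma_k$. We first prescribe the outputs and then build subsystems that produce them.

Shrinking an optimal $G$ slightly, we may assume that $v_i'=v_i+\operatorname{tr}M_iG$ is positive for all $i$ and that $v_k'>\gamma_k$. Write $G=\sum_{l=1}^rz_lz_l^\top$. Let $y(0),\dots,y(T-1)$ consist of $J$ repetitions of $z_1/\sqrt J,\dots,z_r/\sqrt J$, so that $T=rJ$. For $\theta\in(0,1]$, define

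$$v_i^\theta(0)=v_i,\qquad v_i^\theta(t+1)=\theta\big(v_i^\theta(t)+y(t)^\top M_iy(t)\big).$$

Completing the square gives

$$s_i(y,u)=|u+R_i^{-1}S_i^\top y|_{R_i}^2-y^\top\Pi_iy,\qquad \Pi_i=S_iR_i^{-1}S_i^\top-Q_i. \tag{6}$$

Fix $\varrho>0$ with $\varrho^2\|\Pi_i\|\le\frac12$ for all $i$.

For $\theta=1$ we have $v^1(T)=v'$. Every $v^1(t)$ lies within $O(1/J)$ of the segment joining the positive vectors $v$ and $v'$, while $|y(t)|^2=O(1/J)$. For large $J$ and $\theta=1$, it follows that

$$|y_i(t)|^2<\varrho^2v_i^\theta(t)\ \ (t<T),\qquad v_i^\theta(T)>0,\qquad v_k^\theta(T)>\gamma_k. \tag{7}$$

Fix such a $J$. The inequalities (7) persist for $\theta$ near $1$. Moreover, $v_i^\theta(t)$ is a polynomial in $\theta$ of degree exactly $t$, because its leading coefficient for $t\geq1$ is $v_i^1(1)>0$. We can therefore choose $\theta<1$ so that (7) holds and, for each $i$, the numbers $\xi_i(t)=v_i^\theta(t)^{1/2}$, $0\le t\le T$, are distinct.

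Let $T_0\le T$ be the first time at which $\xi_j(T_0)^2>\gamma_j$ for some node $j$. By piecewise linear interpolation, choose Lipschitz maps $c_i:\mathbb R\to\mathbb R^m$ with

$$|c_i|\le\varrho,\qquad c_i(\xi_i(t))=y_i(t)/\xi_i(t)\ \ (t<T_0),\qquad c_i(\xi_i(T_0))\ne0 .$$

Set

$$h_i(x)=x\,c_i(x),\qquad f_i(x,u)=\sqrt{\theta\,\big(x^2+s_i(h_i(x),u)\big)} .$$

By (6), $f_i/\sqrt\theta$ is the Euclidean norm of the vector

$$\Big(x\sqrt{1-c_i(x)^\top\Pi_ic_i(x)},\ \ R_i^{1/2}\big(u+R_i^{-1}S_i^\top h_i(x)\big)\Big).$$

The radicand here is at least $\frac12$, so $f_i$ is well defined and locally Lipschitz. Inequality (3) holds everywhere with $V_i(x)=x^2$. If $h_i(x)=0$, then $f_i(x,0)=\sqrt\theta\,|x|$, which gives zero-state detectability. By construction, the solution starting at $\xi(0)$ equals $\xi(t)$ up to time $T_0$.

Finally, let $\xi^*=\xi_j(T_0)$. Take a Lipschitz function $\omega$ with $\omega(\xi^*)=1$, supported in an interval that avoids $\mathcal X_j$ and the zeros of $h_j$. Replace $f_j$ by $(1-\omega(x))f_j(x,u)+\omega(x)\xi^*$. This preserves admissibility and the solution up to time $T_0$. From then on, node $j$ remains at $\xi^*\ne0$. ∎

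**Remark 1.** The weights in (5) are the conical combinations mentioned in [1, Rem. 3]. Theorem 1 shows that one such combination per node extracts everything the supply rates say about convergence. Maxima or other nonlinear combinations of the storage functions cannot do better.

To measure the tolerance to simultaneous disturbances, define the *concentration factor*

$$\nu=\max_kE_k(\mathbf 1).$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $\gamma_i=\gamma$ for all $i$. Then $\ell\mathbf 1$ is safe if and only if $0<\ell\le\gamma/\nu$. Moreover, $1\le\nu\le N$.*

*Proof.* The function $E_k$ is positively homogeneous. For the bounds, take $G=0$ in (4) and $\sigma=\mathbf 1$ in (5). ∎

The estimate of [1] amounts to $\nu\le N$. Our lower bounds on $\nu$ use the following consequence of (4), obtained with $G=\operatorname{Re}(yy^*)/B$.

**Observation 1.** *Let $y\in\mathbb C^{mN}$ and $B>0$. If $y^*M_iy\ge-B$ for all $i$, and $y^*M_ky\ge A$ for some $k$, then $\nu\ge1+A/B$.*

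## III. Decentralized Conditions

From now on the graph is fixed, undirected, and connected, with $N\geq2$ nodes, weights $a_{ij}=a_{ji}\ge0$, degrees $d_i=\sum_ja_{ij}$, and Laplacian $\mathcal L$. The coupling is

$$u_i=\sum_ja_{ij}(y_j-y_i).$$

By [1, Thm. 2], inequality (2) holds if one of the following conditions is met at all nodes:

$$S_i=\tfrac\alpha2I,\quad 0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2d_i\tilde\alpha I, \tag{8a}$$

$$S_i=\mathcal S\succeq0,\quad 0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2d_iI, \tag{8b}$$

$$0\preceq S_i\prec\tfrac1{3d_i}I,\quad 0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i+S_i\prec-4d_iI, \tag{8c}$$

$$S_i\succeq0,\quad R_i+S_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2S_i,\quad Q_i\prec-4d_iI. \tag{8d}$$

Here $\alpha$ and $\mathcal S$ are common to all nodes, and $\tilde\alpha=\max\{1-\alpha,0\}$. We first reduce the four conditions to one form.

**Lemma 1.** *Conditions (8a)–(8d) imply $s_i(y,u)\le2y^\top Wu+|u|_W^2/d_i$, with $W=(\frac\alpha2+\tilde\alpha)I$, $\mathcal S+I$, $2I$, and $I$, respectively.*

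*Proof.* The form $\Delta=2d_i|y|^2+2y^\top u+|u|^2/(2d_i)$ is nonnegative. For (8a), add $\tilde\alpha\Delta$ to $s_i$ and use $1+\tilde\alpha\le\alpha+2\tilde\alpha$. For (8b), add $\Delta$.

In the other two cases, use $2y^\top S_iu\le y^\top S_iy+u^\top S_iu$. Condition (8c) then gives $s_i\le-4d_i|y|^2+5|u|^2/(6d_i)$, and we add $2\Delta$. Condition (8d) gives $Q_i+S_i\prec Q_i/2$, hence $s_i\le-2d_i|y|^2+|u|^2/(2d_i)$, and we add $\Delta$. ∎

For $\varepsilon>0$, let

$$\Gamma=(\varepsilon I+\mathcal L)^{-1},\qquad\bar\nu=\max_k\frac1{\varepsilon\Gamma_{kk}} .$$

The matrix $\varepsilon\Gamma$ is the forest matrix of [16] for the weights $a_{ij}/\varepsilon$.

**Theorem 2.** *Let $W\succ0$, $\varepsilon>0$, and $R_i\succ0$.*

*(i) Suppose that, for all $i$, $y$, and $u$,*

$$s_i(y,u)\le-\varepsilon|y|_W^2+2y^\top Wu+|u|_W^2/d_i. \tag{9}$$

*Then (2) holds and $E_k(v)\le(\Gamma v)_k/\Gamma_{kk}\le\mathbf 1^\top v$. In particular,*

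$$\nu\le\bar\nu\le1+\max_id_i/\varepsilon .$$

*(ii) Suppose that the supply rates are of passivity type, that is, $Q_i=-\varepsilon W$, $S_i=W$, and $R_i\preceq W/d_i$. Then, on every graph,*

$$\tfrac12\bar\nu+\tfrac14\le\nu\le\bar\nu .$$

*Proof.* (i) Put $w_i=|y_i|_W^2$. Since $y_i+u_i/d_i=\sum_j(a_{ij}/d_i)y_j$, convexity gives

$$2y_i^\top Wu_i+\frac{|u_i|_W^2}{d_i}=d_i\Big(\Big|y_i+\frac{u_i}{d_i}\Big|_W^2-w_i\Big)\le\sum_ja_{ij}(w_j-w_i).$$

Hence $y^\top M_iy\le-(\Gamma^{-1}w)_i$. Summing over $i$ proves (2).

Let $g=\Gamma e_k/\Gamma_{kk}$. By Fact 3 in Appendix II, $0\le g\le\mathbf 1$ and $g_k=1$. Moreover,

$$\sum_ig_i\,y^\top M_iy\le-g^\top\Gamma^{-1}w=-w_k/\Gamma_{kk}\le0 .$$

Thus $g$ is feasible in (5), and $E_k(v)\le g^\top v$. Fact 3 also gives $g^\top\mathbf 1=1/(\varepsilon\Gamma_{kk})\le1+d_k/\varepsilon$.

(ii) The upper bound follows from (i). Let $k$ attain $\bar\nu$, so that $\mathcal Lg=\varepsilon(\bar\nu e_k-g)$. Choose $\eta$ with $|\eta|_W^2=1/\varepsilon$, and set $\psi=\mathbf 1-g/2$ and $y_i=\psi_i\eta$. Then

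$$(\varepsilon I+2\mathcal L)\psi=\varepsilon\,(\mathbf 1+g/2-\bar\nu e_k).$$

Dropping the nonnegative term in $R_i$, we obtain

$$y^\top M_iy\ge-\psi_i\,(\mathbf 1+g/2-\bar\nu e_k)_i=-1+\tfrac14g_i^2+\tfrac12\bar\nu\,(e_k)_i .$$

Observation 1 with $B=1$ concludes the proof. ∎

**Corollary 2.** *Let $R_i\succ0$. Suppose that one of (8a)–(8d) holds at all nodes with $Q_i+\varepsilon_0I$ in place of $Q_i$, where $\varepsilon_0>0$. With $W$ as in Lemma 1,*

$$\nu\le1+\|W\|\max_id_i/\varepsilon_0 .$$

*Proof.* Lemma 1 gives (9) with $\varepsilon=\varepsilon_0/\|W\|$. ∎

With bounded degrees and a uniform margin, the energy per node certified in [1] can thus be multiplied by a factor of order $N$. Part (ii) limits any further gain to a factor of two. It covers (8a) with $\alpha\ge1$ and $Q_i$ a common negative multiple of $I$. For $\alpha=1$, this is output strict passivity with respect to a virtual output [1, Obs. 1].

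## IV. Dependence on Network Size

We now ask whether every supply rate that certifies stability from a degree bound behaves in this way. Let all nodes share one supply rate $s$, with matrices $(Q,S,R)$, and fix a degree bound $d>0$. Define

$$\Phi(\lambda)=Q-\lambda S-\bar\lambda S^\top+|\lambda|^2R,\qquad\lambda\in\mathbb C .$$

Inequality (2) says that $\Phi\prec0$ at the eigenvalues of $\mathcal L$. These lie in $[0,2d]$, where $\Phi$ is convex, and a two-node graph attains both endpoints. Therefore (2) holds on all graphs with degrees at most $d$ if and only if

$$\Phi(0)\prec0,\qquad\Phi(2d)\prec0. \tag{10}$$

Let $\nu_N$ be the supremum of $\nu$ over such graphs with at most $N$ nodes. By Corollary 1, $\gamma/\nu_N$ is exactly the largest energy per node that is safe on all of them. The next two theorems are proved in Appendix III.

### A. A Trichotomy

Although the Laplacian spectrum is real, the growth of $\nu_N$ is decided on a circle. Let

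$$\chi=\max_{|\lambda-d|=d}\lambda_{\max}(\Phi(\lambda)).$$

**Theorem 3.** *Assume $R\succ0$ and (10). There are constants $c,C>0$, depending only on $s$ and $d$, such that the following holds for all large $N$.*

*(i) If $\chi<0$, then $\nu_N\le C$.*

*(ii) If $\chi=0$, then*

$$c\,\frac{\log N}{\log\log N}\le\nu_N\le C\,\frac{\log N}{\log\log N}.$$

*(iii) If $\chi>0$, then $cN^{\kappa_1}\le\nu_N\le CN^{\kappa_2}$ for some $0<\kappa_1\le\kappa_2<1$ depending only on $s$ and $d$.*

### B. A Sharp Exponent

The proof of (8b) in [1] uses the assumption $\mathcal S\succeq0$ only through $\mathcal S+\mathcal S^\top\succeq0$. Adding a skew-symmetric part to $\mathcal S$ therefore costs nothing in terms of stability. The next result gives its cost in terms of the region of attraction. Up to a positive rescaling of the supply rate, the bounds on $Q$ and $R$ in (8b) for degree $d$ are equivalent to

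$$R\succ0,\qquad Q\prec-4d^2\|R\|\,I. \tag{11}$$

**Theorem 4.** *Let $S=I+K$, where $K=-K^\top$ and $\|K\|=\tan\varphi$ with $0<\varphi<\pi/2$.*

*(i) If (11) holds, then (10) holds and $\nu_N\le CN^{1-\cos\varphi}$, with $C$ independent of $N$.*

*(ii) For every $0<\kappa<1-\cos\varphi$ there is $q_0>0$ with the following property. If (11) holds and $Q\succeq-q_0I$, then $\nu_N\ge cN^\kappa$, with $c>0$ independent of $N$.*

The exponent tends to one as $\varphi\to\pi/2$. Hence, over all supply rates satisfying (10), the bound $\nu\le N$ cannot be replaced by $O(N^\kappa)$ for any fixed $\kappa<1$.

### C. Discussion

*Role of Symmetry:* On the circle $|\lambda-d|=d$ we have $|\lambda|^2=2d\operatorname{Re}\lambda$. If $S=S^\top$, then $\Phi(\lambda)$ is a convex combination of $\Phi(0)$ and $\Phi(2d)$ there, so (10) implies $\chi<0$. Cases (ii) and (iii) of Theorem 3 thus require a nonsymmetric $S$, and in particular $m\ge2$.

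*One Weighted Sum Is Not Enough:* If the simplex $\{v\ge0:\sigma^\top v\le c\}$ lies in $[0,\gamma]^N$, then $c\le\gamma\min_i\sigma_i$. It then contains $\ell\mathbf 1$ only for $\ell\le\gamma/N$. The gain in Theorem 2 comes from protecting each node with its own weights.

*Scope of the Lower Bounds:* The subsystems built in Theorem 1 depend on the graph and dissipate very little beyond what their supply rates require. A particular network may have a larger region of attraction. Certifying it requires more information, such as models or dissipation rates.

## V. Examples

### A. Rings and Stars

Take supply rates of passivity type and equal edge weights $a$. On a ring with $N\geq3$ nodes, define $\vartheta>0$ by $\cosh\vartheta=1+\varepsilon/(2a)$. For node $0$, the vector $g$ in the proof of Theorem 2 is

$$g_j=\frac{\cosh((N/2-j)\vartheta)}{\cosh(N\vartheta/2)},\qquad 0\le j<N.$$

Summing its entries gives $\bar\nu=\sqrt{1+4a/\varepsilon}\,\tanh(N\vartheta/2)$. For $a=20\varepsilon$ and $N=100$, the estimate of [1] allows an energy $\gamma/100$ per node. Theorem 2 shows that $\gamma/9$ is safe and that $2\gamma/9$ is not.

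For the hub of a star, $g_j=a/(a+\varepsilon)$ at every leaf, so $\bar\nu\ge1+(N-1)a/(a+\varepsilon)$. The same parameters now give $\nu>47$. On this graph, the estimate of [1] can be improved by little more than a factor of two.

### B. The Three Regimes

Let $m=2$, $d=1$, $\tau\ge0$, and

$$Q=-3I,\qquad R=\tfrac14I,\qquad S=\tfrac14I+\tau\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Then $\Phi(0)=\Phi(2)=-3I$, and the matrix in (2) does not depend on $\tau$ on any graph. On the circle, the eigenvalues of $\Phi(\lambda)$ are $-3\pm2\tau\operatorname{Im}\lambda$, so $\chi=2\tau-3$. The worst-case safe energy per node is therefore bounded below for $\tau<\frac32$. It has order $\gamma\log\log N/\log N$ for $\tau=\frac32$, and it decays polynomially for $\tau>\frac32$.

## VI. Conclusion

For quadratic supply rates with $R_i\succ0$ satisfying (2), we determined exactly which positive initial energies guarantee convergence. With bounded degrees and a uniform margin, the conditions of [1] protect a fixed energy per node in arbitrarily large networks. A skew-symmetric part in $S$ can destroy this property without changing the network inequality. The exact exponent for an individual supply rate with $\chi>0$ remains open, since Theorem 4 is sharp only over the family (11). Time-varying graphs are also not covered, because our weights depend on the graph.

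## Appendix I: Matrix Theory

The first fact is the DT Kalman–Yakubovich–Popov lemma [18] for the controllable system $y^+=z$.

**Fact 1.** *Let $q$ be a real quadratic form on $\mathbb R^m\times\mathbb R^m$ with $q(\eta,\mu\eta)\le0$ for all $\eta\in\mathbb C^m$ and $|\mu|=1$. Then there is a real symmetric $W$ such that the form*

$$D(y,z)=z^\top Wz-y^\top Wy-q(y,z)$$

*is PSD. If the hypothesis is strict for $\eta\ne0$, then $W$ can be chosen to make $D$ PD.*

The next fact follows the argument of [14, Lemma 2].

**Fact 2.** *Let $p>2$ and $\Psi(Y)=|Y|^{p-2}Y$ on a Euclidean space. For $Y\ne Z$ there is $c>0$ such that*

$$\big|c\,(\Psi(Y)-\Psi(Z))-(Y-Z)\big|\le(1-2/p)\,|Y-Z| .$$

*Proof.* The Jacobian of $\Psi$ at $Y$ is symmetric, with eigenvalues between $|Y|^{p-2}$ and $(p-1)|Y|^{p-2}$. Integrating along the segment gives $\Psi(Y)-\Psi(Z)=T(Y-Z)$, where $aI\preceq T\preceq(p-1)aI$ for some $a>0$. Take $c=2/(pa)$. ∎

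## Appendix II: Graph Theory

**Fact 3.** *The matrix $\Gamma=(\varepsilon I+\mathcal L)^{-1}$ satisfies $\Gamma\mathbf 1=\mathbf 1/\varepsilon$, $0\le\Gamma_{jk}\le\Gamma_{kk}$, and $\Gamma_{kk}\ge1/(\varepsilon+d_k)$.*

*Proof.* The first claim follows from $\mathcal L\mathbf 1=0$. The vector $z=\Gamma e_k$ solves

$$(\varepsilon+d_j)z_j=\sum_la_{jl}z_l+(e_k)_j .$$

At a minimizing index this gives $z_j\ge0$. At $j=k$ it then gives $z_k\ge1/(\varepsilon+d_k)$. At a maximizing index $j\ne k$ it would give $z_j\le0$, which is impossible. ∎

In the setting of Section IV, write

$$q(y,z)=s(y,d(z-y)).$$

This form is convex in $z$, and $q(\eta,\mu\eta)=\eta^*\Phi(d(1-\mu))\eta$. The next lemma reduces upper bounds on $\nu_N$ to an inequality for two nodes.

**Lemma 2.** *Let $W\succ0$, $p>2$, and $\delta>0$. Suppose that, for all real matrices $Y,Z$ of equal size with $m$ rows,*

$$\Lambda_p(Y,Z):=|Y|_W^{p-2}q(Y,Z)+|Z|_W^{p-2}q(Z,Y)\le-\delta\big(|Y|_W^p+|Z|_W^p\big). \tag{12}$$

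*Then $\nu_N\le1+C_0N^{2/p}/\delta$, where $C_0$ depends only on $s$, $d$, and $W$.*

*Proof.* Let $G=YY^\top$ be feasible in (4) with $v=\mathbf 1$. Let $Y_i$ be the block rows of $Y$, and put $r_i=|Y_i|_W$. The matrix $P=I-\mathcal L/d$ is symmetric and nonnegative, with unit row sums. By convexity,

$$-1\le\operatorname{tr}M_iG=q\Big(Y_i,\sum_jP_{ij}Y_j\Big)\le\sum_jP_{ij}\,q(Y_i,Y_j). \tag{13}$$

Multiplying by $r_i^{p-2}$, summing, and using the symmetry of $P$, we get

$$-\sum_ir_i^{p-2}\le\frac12\sum_{i,j}P_{ij}\Lambda_p(Y_i,Y_j)\le-\delta\sum_ir_i^p .$$

Hölder's inequality gives $\sum_ir_i^{p-2}\le N^{2/p}(\sum_ir_i^p)^{1-2/p}$. Hence $\max_ir_i^2\le N^{2/p}/\delta$. Finally, (13) gives $\operatorname{tr}M_kG\le C_0\max_ir_i^2$. ∎

The lower bounds use the following graphs.

**Lemma 3.** *For real $b>1$ and integer $n\ge2$, there is a connected graph with degrees at most $d$ and at most $2b^{n+1}/(b-1)$ nodes, divided into layers $0,\dots,n$, with the following property. If every node in layer $j$ has output $\psi_j\eta$, then its input is $\rho_jd(\hat\psi_j-\psi_j)\eta$, where*

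$$\hat\psi_j=\frac{b\psi_{j+1}+\psi_{j-1}}{1+b},\qquad\psi_{-1}:=\psi_0,\qquad\psi_{n+1}:=\psi_n .$$

*Here $\rho_j\in[\frac12,1]$, and $\rho_j=1$ if $b$ is an integer.*

*Proof.* Put $N_j=\lceil b^j\rceil$ nodes in layer $j$, and let $\rho_j=b^j/N_j$. Join every node of layer $j$ to every node of layer $j+1$ with weight

$$\frac{d\,b^{j+1}}{(1+b)N_jN_{j+1}} .$$

A node in layer $j$ has total weight $\rho_jdb/(1+b)$ to the next layer and $\rho_jd/(1+b)$ to the previous one, when these layers exist. All claims follow. ∎

## Appendix III: Proofs of Theorems 3 and 4

The parallelogram identity gives

$$q(y,z)+q(z,y)=\tfrac12(y+z)^\top\Phi(0)(y+z)+\tfrac12(y-z)^\top\Phi(2d)(y-z).$$

Under (10), for every $W\succ0$ there is therefore $c_0>0$ with

$$q(Y,Z)+q(Z,Y)\le-c_0\big(|Y|_W^2+|Z|_W^2\big). \tag{14}$$

By symmetry and homogeneity, (12) follows once $\Lambda_p(Y,Z)\le-2\delta$ is known for $|Y|_W=1$ and $t:=|Z|_W\le1$.

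*Proof of Theorem 3(i).* Fact 1 gives $W$ with $D$ PD. Setting $y=0$ shows that $W\succeq d^2R\succ0$. Substituting $z=y+u/d$ and using $d_i\le d$ yields (9), with the matrix $W/d$ and some $\varepsilon>0$ independent of the graph. Theorem 2 gives $\nu_N\le1+d/\varepsilon$. ∎

*Proof of Theorem 3(ii), upper bound.* Fact 1 gives $W$ with $D$ PSD, and again $W\succeq d^2R\succ0$. Let $p\ge4$, $|Y|_W=1$, and $\sigma=t^{p-2}\le1$. By (14), $D(Y,Z)+D(Z,Y)\ge c_0$. Since $D\ge0$,

$$\begin{aligned}\Lambda_p(Y,Z)&=-(1-\sigma)(1-t^2)-D(Y,Z)-\sigma D(Z,Y)\\&\le-(1-\sigma)(1-t^2)-c_0\sigma .\end{aligned}$$

If $\sigma\ge p^{-1/2}$, then $c_0\sigma\ge c_0(\log p)/p$. Otherwise $1-\sigma\ge\frac12$ and $t^2=\sigma^{2/(p-2)}\le p^{-1/p}$, so that $1-t^2\ge(\log p)/(2p)$. Thus (12) holds with

$$\delta=\tfrac12\min\{c_0,\tfrac14\}\,\frac{\log p}{p}.$$

Choose $p=\log N$ in Lemma 2. Then $N^{2/p}=e^2$, and the bound follows. ∎

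*Proof of Theorem 3(ii), lower bound.* Since $\chi=0$, there are a unit vector $\eta\in\mathbb C^m$ and a point $\mu_0$ with $|\mu_0|=1$ such that $F(\mu):=q(\eta,\mu\eta)$ vanishes at $\mu_0$. Let $C_1$ be a Lipschitz constant of $F$ on $|\mu|\le2$. Use Lemma 3 with $b=n$ and

$$\psi_0=0,\qquad\psi_j=\mu_0^{\,j}\sqrt{n+1-j}\quad(1\le j\le n).$$

For $1\le j<n$, we have $|\psi_{j+1}/\psi_j-\mu_0|\le|\psi_j|^{-2}$ and $|\psi_{j-1}/\psi_j|\le2$. Hence $|\hat\psi_j/\psi_j|\le2$ and

$$\Big|\frac{\hat\psi_j}{\psi_j}-\mu_0\Big|\le\frac1{|\psi_j|^2}+\frac3{n+1}\le\frac4{|\psi_j|^2}.$$

The supply at a node of layer $j$ is therefore $|\psi_j|^2F(\hat\psi_j/\psi_j)\ge-4C_1$.

In layer $n$, outputs and inputs are bounded independently of $n$, and so is the supply. In layer $0$ the output is zero and $|u|^2\ge d^2n/4$, so the supply is at least $\lambda_{\min}(R)d^2n/4$.

Observation 1 gives $\nu\ge cn$ on a graph with at most $4n^n$ nodes. The largest $n$ with $4n^n\le N$ has order $\log N/\log\log N$. ∎

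*Proof of Theorem 3(iii).* For the upper bound, take $W=I$. By (6), $q(Z,Y)\ge-\|\Pi\|\,|Z|^2$, where $\Pi=SR^{-1}S^\top-Q$. For $|Y|=1$ and $|Z|=t\le1$, (14) gives

$$\begin{aligned}\Lambda_p(Y,Z)&=q(Y,Z)+q(Z,Y)-(1-t^{p-2})\,q(Z,Y)\\&\le-c_0+\|\Pi\|\,t^2(1-t^{p-2})\le-c_0+\|\Pi\|(p-2).\end{aligned}$$

The last step uses $1-t^{p-2}\le(p-2)\log(1/t)$ and $t^2\log(1/t)\le1$ for $t>0$. Thus Lemma 2 applies for some $p>2$, and we take $\kappa_2=2/p$.

For the lower bound, $\chi>0$ and continuity provide $\eta$ and $0<|\mu|<1$ with $F(\mu)=q(\eta,\mu\eta)>0$. Fix an integer $b\geq2$ so large that $F$ is positive at both

$$\frac{b\mu+1}{1+b}\qquad\text{and}\qquad\frac{b\mu+\mu^{-1}}{1+b}.$$

Use Lemma 3 with $\psi_j=\mu^j$. The supply is a positive constant in layer $0$, is positive in layers $1,\dots,n-1$, and is at least $-C|\mu|^{2n}$ in layer $n$. Observation 1 gives $\nu\ge c|\mu|^{-2n}$ with at most $4b^n$ nodes. Taking the largest $n$ with $4b^n\le N$ proves the claim with $\kappa_1=2\log(1/|\mu|)/\log b$. ∎

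*Proof of Theorem 4(i).* By (11), $\Phi(0)=Q$ and $\Phi(2d)=Q-4dI+4d^2R$ are negative definite. Let $r=d^2\|R\|$, and choose $\delta>0$ with $Q\preceq-(4r+\delta)I$. Then

$$q(Y,Z)\le-(4r+\delta)|Y|^2+2d\langle Y,S(Z-Y)\rangle+r|Y-Z|^2 .$$

Take $W=I$ and $p=2/(1-\cos\varphi)$, and write $X=Y-Z$. Since $|Y|^{p-2},|Z|^{p-2}$ are ordered in the same way as $|Y|^2,|Z|^2$,

$$\begin{aligned}(|Y|^{p-2}+|Z|^{p-2})|X|^2&\le2(|Y|^{p-2}+|Z|^{p-2})(|Y|^2+|Z|^2)\\&\le4(|Y|^p+|Z|^p).\end{aligned}$$

It follows that

$$\Lambda_p(Y,Z)\le-\delta(|Y|^p+|Z|^p)-2d\,\langle\Psi(Y)-\Psi(Z),SX\rangle .$$

Skew symmetry gives $\langle X,SX\rangle=|X|^2$ and $|SX|\le|X|/\cos\varphi$. Since $1-2/p=\cos\varphi$, Fact 2 yields, for $X\neq0$,

$$c\,\langle\Psi(Y)-\Psi(Z),SX\rangle\ge|X|^2-\cos\varphi\,|X|\,|SX|\ge0 .$$

Thus (12) holds, and Lemma 2 gives the result. ∎

*Proof of Theorem 4(ii).* Choose a unit vector $\eta\in\mathbb C^m$ with $S\eta=\varsigma\eta$, where $\varsigma=1+\mathrm i\tan\varphi$. Let $\beta=1-\kappa>\cos\varphi$. For small $\tau>0$, set

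$$\zeta=\tfrac12(1-\beta\bar\varsigma),\qquad b=e^\tau,\qquad w=e^{-\tau\zeta}.$$

Since $\operatorname{Re}\zeta=\kappa/2$, we have $|w|^2=b^{-\kappa}$.

Use Lemma 3 with $\psi_j=w^j$. In layer $j<n$, the term $2\operatorname{Re}(y^*Su)$ of the supply equals $2d\rho_j|w|^{2j}A_j/(1+b)$. For $j=0$,

$$A_0=b\operatorname{Re}[\varsigma(w-1)]=\frac\tau2\Big(\frac\beta{\cos^2\varphi}-1\Big)+O(\tau^2).$$

For $0<j<n$, using $\zeta(\zeta-1)=(\beta^2\bar\varsigma^2-1)/4$,

$$A_j=\operatorname{Re}\Big[\varsigma\,\frac{(1-w)(1-bw)}w\Big]=\frac{\tau^2}4\Big(\frac{\beta^2}{\cos^2\varphi}-1\Big)+O(\tau^3).$$

Both leading coefficients are positive. Fix $\tau$ so small that both expressions are positive. Then there is $q_0>0$, independent of $n$, $Q$, and $R$, such that $2\operatorname{Re}(y^*Su)\ge2q_0|w|^{2j}$ in every layer $j<n$.

If $Q\succeq-q_0I$, the supply in those layers is at least $q_0|w|^{2j}$. In layer $n$ it is at least $-C|w|^{2n}$. Observation 1 gives $\nu\ge cb^{\kappa n}$ on a graph with at most $2b^{n+1}/(b-1)$ nodes. Taking the largest $n$ for which this is at most $N$ gives $\nu_N\ge c'N^\kappa$ for large $N$. Since $\nu_N\ge1$, decreasing $c'$ covers the remaining $N$. ∎
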